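# Complexity of Finitely Many ε-Subdifferential Tests in Concave Quadratic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hiriart-Urruty's criterion for a global maximum of a convex quadratic function over a polytope consists of one test for every tolerance $\epsilon\ge0$. We determine how hard it is to find a point passing the tests for a fixed finite set of rational tolerances, at least one of them positive, when the data are encoded in binary. For Hessians of rank one, the problem is PLS-complete, already for a single test. If the nonconvexity of the instance is also bounded by a sufficiently large constant, the problem is polynomial when the square roots of the tolerances are commensurable, and PLS-complete otherwise. For Hessians of rank two, it is NP-hard.

**Key Words.** Convex maximization, global optimality conditions, approximate subdifferentials, local search, PLS-completeness.

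## 1. Introduction

Maximizing a convex quadratic function $h$ over a polytope $C$ is NP-hard, even if the Hessian has rank one (Ref. 1). Nevertheless, the global solutions have a concise description. By a theorem of Hiriart-Urruty (Ref. 2), they are the feasible points at which the $\epsilon$-subdifferential of $h$ is contained in the set of $\epsilon$-normals to $C$, for every $\epsilon\ge0$. Danninger (Ref. 3) eliminated $\epsilon$ from this criterion and obtained finitely many copositivity conditions.

One can also keep $\epsilon$ and use the inclusions one at a time. Each is a necessary condition, and each violation exhibits a better feasible point. How hard is it to find a point satisfying the inclusion for one prescribed $\epsilon$, or for finitely many?

Earlier work concerns the two ends of the scale. All tolerances together give global optimality, small tolerances are tied to local optimality (Refs. 4–6), and $\epsilon=0$ gives the Karush–Kuhn–Tucker (KKT) conditions. For indefinite quadratic programs, finding a local minimizer is NP-hard (Ref. 7), and finding a KKT point is complete for the subclass CLS of PLS (Ref. 8). Both statements have recently been proved with only two negative eigenvalues (Ref. 9). We know of no complexity result for a prescribed positive tolerance.

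We show that a single nonzero eigenvalue then suffices for hardness. In rank one, an inclusion is checked by two linear programs, and a KKT point is found by bisection. Yet finding a point that satisfies one inclusion with $\epsilon>0$ is PLS-complete. On rank-one instances of bounded nonconvexity, the complexity depends on the arithmetic of the tolerances: the pair $\{1,4\}$ is polynomial, whereas $\{1,2\}$ is PLS-complete. In rank two, one positive tolerance makes the problem NP-hard. The reductions use coefficients with polynomially many digits; hardness in the strong sense is not claimed.

Section 2 puts the inclusions into a convenient form, and Section 3 gives the algorithm for commensurable tolerances. Section 4 encodes Boolean circuits in problems of rank one, which yields the lower bounds of Section 5. Section 6 treats higher rank and collects the results.

## 2. Tests with a Fixed Tolerance

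Consider the problem

$$h(x)=(1/2)x^TQx+c^Tx\to\max,\qquad \text{s.t. } x\in C=\{x\in\mathbb R^n: Ax\le b\}.\tag{1}$$

The data are rational, $Q$ is symmetric positive semidefinite, and $C$ is nonempty and bounded. Additive constants in $h$ are immaterial. The *rank* of the instance is that of $Q$. We measure nonconvexity by the *spread*

$$\Delta=\max\{q(x-x'):x,x'\in C\},\qquad q(d)=(1/2)d^TQd.$$

**Definition 2.1.** A point $\bar x\in C$ *passes the test* $\epsilon\ge 0$ if $\partial_\epsilon h(\bar x)\subset N_\epsilon(C;\bar x)$, where

$$\partial_\epsilon h(\bar x)=\{p: h(x)\ge h(\bar x)+p^T(x-\bar x)-\epsilon\ \text{ for all }x\in\mathbb R^n\},$$

$$N_\epsilon(C;\bar x)=\{p: p^T(x-\bar x)\le\epsilon\ \text{ for all }x\in C\}.$$

For a fixed set $E\subset[0,\infty)$, problem $\mathrm P(E)$ asks for a rational point of $C$ that passes every test $\epsilon\in E$.

A globally optimal vertex always solves $\mathrm P(E)$. Enlarging $E$ can only remove solutions, so hardness passes from $E$ to its supersets.

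**Lemma 2.1.** The point $\bar x$ passes the test $\epsilon$ iff

$$h(x)-h(\bar x)\le\big(\sqrt{q(x-\bar x)}-\sqrt\epsilon\,\big)^2,\qquad\text{for all }x\in C.\tag{2}$$

**Proof.** The inclusion says that the support function of $\partial_\epsilon h(\bar x)$ is at most $\epsilon$ at every $d=x-\bar x$, $x\in C$. By Lemma 4.1 of Ref. 3, this support function is $\nabla h(\bar x)^Td+2\sqrt{\epsilon q(d)}$. Substitute $\nabla h(\bar x)^Td=h(x)-h(\bar x)-q(d)$. □

Thus, a test detects better points at distance about $\sqrt\epsilon$ in the seminorm $\sqrt q$. In particular, the tests are not monotone in $\epsilon$.

**Example 2.1.** For $h(x)=x^2$ on $[-1,2]$, the point $\bar x=-1$ fails the test $\epsilon$ exactly when $|\sqrt\epsilon-3|<\sqrt3$.

In rank one, write $h=\rho y^2+t$, with a rational $\rho>0$ and rational affine functions $y,t$. For $w\in\mathbb R$, put

$$\Psi_w(x)=h(x)-\rho\,(y(x)-w)^2,\qquad \Phi(w)=\max_{x\in C}\Psi_w(x).$$

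Since $\Psi_w$ is affine in $x$, evaluating $\Phi$ is a linear program. The function $\Phi$ is a form of Toland's dual objective (Ref. 10). We call $\delta=\sqrt{\epsilon/\rho}$ the *step* of the test $\epsilon$. By (2), a point $\bar x$ with $\bar y=y(\bar x)$ passes this test iff

$$\Phi(\bar y-\delta)\le h(\bar x)\quad\text{and}\quad\Phi(\bar y+\delta)\le h(\bar x).\tag{3}$$

**Remark 2.1.** Irrational steps can be handled exactly. Call a rational object *short* if its length is polynomially bounded in the input length. The vertices of $C$ are short (Ref. 11). If $r,r',\delta^2$ are short, then a nonzero number $r+r'\delta$ has modulus at least $2^{-\mathrm{poly}}$, as multiplication by $r-r'\delta$ shows. Two vertices exchange their order under $\Psi_w$ only at a short rational $w$. Hence, an irrational $w=r+r'\delta$ has a short rational approximation with the same maximizing vertices. One rational linear program therefore gives such a vertex and the exact value $\Phi(w)$.

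The class PLS (Ref. 12) consists of the search problems reducible to finding a local optimum, where a starting solution, the objective value, and a better neighbor (if there is one) are computable in polynomial time.

**Lemma 2.2.** If $E$ is a finite set of nonnegative rationals, then $\mathrm P(E)$ in rank one belongs to PLS.

**Proof.** Use the vertices of $C$ as solutions and $h$ as objective. At a vertex $\bar x$, solve the $2|E|$ linear programs in (3). If one of the inequalities fails, say at $w$, then the maximizing vertex $v$ satisfies $h(v)\ge\Psi_w(v)>h(\bar x)$. Take it as the neighbor of $\bar x$. □

## 3. Commensurable Tolerances in Rank One

Call a finite set $E$ of nonnegative rationals *commensurable* if $\sqrt{\epsilon/\epsilon'}$ is rational for all positive $\epsilon,\epsilon'\in E$. Equivalently, $E\subset\{j^2\epsilon_0:j=0,1,2,\dots\}$ for some rational $\epsilon_0>0$.

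Solving linear programs along a grid is the standard way to approximate the optimal value in low rank; see Vavasis (Ref. 13). To pass the tests exactly, we also optimize the offset of the grid.

**Theorem 3.1.** Given an instance of rank one and a rational $\epsilon>0$, one can find a vertex passing all the tests $j^2\epsilon$, $j=0,1,2,\dots$, in time $1+\sqrt{\Delta/\epsilon}$ times a polynomial in the input length.

**Proof.** Let $\delta=\sqrt{\epsilon/\rho}$ and

$$\Theta(w)=\max_{j\in\mathbb Z}\Phi(w+j\delta)=\max_v\big[h(v)-\rho\,\mathrm{dist}(y(v)-w,\delta\mathbb Z)^2\big],$$

where $v$ runs through the vertices. This function has period $\delta$ and Lipschitz constant $\rho\delta$. To evaluate it, one needs only the points $w+j\delta$ within $\delta/2$ of the interval $y(C)$. There are at most $\sqrt{\Delta/\epsilon}+2$ of them. By (3), we must find a vertex $v$ with $\Theta(y(v))\le h(v)$.

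We maintain numbers $w$ and $\sigma>0$ such that

$$\Theta(w)\ge\Theta(w\pm\sigma).\tag{4}$$

By periodicity, we may start with $w=0$, $\sigma=\delta$. In each round, replace $w$ by the best of the three points $w$, $w\pm\sigma/2$, and halve $\sigma$. This preserves (4).

After $k$ rounds, let $v$ and $j$ attain $\Theta(w)$, and put $e=y(v)-w-j\delta$. Then (4) gives

$$h(v)-\rho e^2\ge h(v)-\rho(e\mp\sigma)^2,$$

so that $|e|\le\sigma/2$. Consequently,

$$\Theta(y(v))=\Theta(w+e)\le\Theta(w)+\rho\delta\sigma/2\le h(v)+2^{-k-1}\epsilon .$$

The difference $\Theta(y(v))-h(v)$ has the form $r+r'\delta$, where the lengths of $r,r'$ are polynomially bounded independently of $k$. By Remark 2.1, it is nonpositive after polynomially many rounds. □

With $\epsilon=\Delta>0$ and $j=0$, one recovers the elementary fact that a KKT point in rank one can be found in polynomial time. Theorem 5.3 will show that the exponent $1/2$ is optimal for deterministic methods that see the instance only through its linearizations.

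## 4. Encoding Circuits in Problems of Rank One

Let $N=2^{L+1}$, $L\ge1$, and let $V:\{0,\dots,N-1\}\to\mathbb Z$. With each index $z$, associate the *cell* $[z,z+1]$ and the function

$$f_z(\eta)=V(z)+\eta-z,\qquad \eta\in[z,z+1].$$

**Definition 4.1.** An instance $h=\rho y^2+t$ with $\rho\ge1$ and $y(C)=[0,N]$ *represents* $V$ if the following conditions hold, with $\tau=1/(2\rho)$.

(A) For all $w\in\mathbb R$, all indices $z$, and all $\eta\in[z,z+1]$,

$$\Phi(w)\ge f_z(\eta)-\rho(\eta-w)^2-\tau/4.$$

(B) For each $w\in[-\tau,N]$, there are an index $z$ and $\eta\in[z,z+1]$ with $|\eta-w|\le1/8$ and

$$\Phi(w)\le f_z(\eta)-\rho(\eta-w)^2.$$

**Theorem 4.1.** From a Boolean circuit for $V$, one can construct in polynomial time an instance representing $V$.

The proof starts from a polyhedral approximation of the parabola by repeated folding. This is a known device: it is the linear relaxation of Yarotsky's sawtooth expansion (Ref. 14), and an analogue of the construction of Ben-Tal and Nemirovski for the disk (Ref. 15). We need the exact remainder, because it will force the folds to be made in one of two definite ways. The resulting bits are then fed to the circuit. Splitting the cells into separated classes, so that bits can be extracted safely, is an idea also used in Ref. 8.

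Given $r_0>0$ and an integer $M\ge1$, put $r_i=2^{-i}r_0$. Let $U$ be the set of all $u=(u_0,\dots,u_M)$ with $|u_M|\le r_M$ and

$$\alpha_i:=u_i+r_i-u_{i-1}\ge0,\qquad \beta_i:=u_i+r_i+u_{i-1}\ge0,\qquad 1\le i\le M.$$

Define the affine function

$$\ell(u)=r_M^2+\sum_{i=1}^M(2r_iu_i+r_i^2).$$

**Lemma 4.1.** On $U$, we have $|u_i|\le r_i$ for all $i$, and

$$\ell(u)-u_0^2=\sum_{i=1}^M\alpha_i\beta_i+(r_M^2-u_M^2)\ge0.\tag{5}$$

Every $u_0\in[-r_0,r_0]$ extends to a point of $U$ with $\ell(u)-u_0^2\le r_M^2$.

**Proof.** The constraints say that $|u_{i-1}|\le u_i+r_i$, which gives the bounds by downward induction. Summing the identities $\alpha_i\beta_i=(u_i+r_i)^2-u_{i-1}^2$ gives (5). Finally, the recursion

$$u_i=|u_{i-1}|-r_i\tag{6}$$

preserves the bounds $|u_i|\le r_i$, satisfies the constraints, and makes $\alpha_i\beta_i=0$. □

**Proof of Theorem 4.1.** Put $W(z)=V(z)-z$, so that $f_z(\eta)=W(z)+\eta$. After adding a constant, we may assume that $W\ge0$.

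*Step 1. Cells of one parity.* Fix $\theta\in\{0,1\}$. Take $U$ with $r_0=2^L$ and with $M>L$ to be chosen below. Add variables $s_1,\dots,s_L\in[0,1]$ and the constraints

$$|u_L|\le1/2,\qquad s_i\le\alpha_i,\qquad 1-s_i\le\beta_i,\qquad 1\le i\le L.$$

Since $r_L=1$, downward induction gives $|u_i|\le r_i-1/2$ for $0\le i\le L$. Hence,

$$\alpha_i+\beta_i\ge1,\qquad \alpha_i\beta_i\ge(1/2)\min(\alpha_i,\beta_i),\qquad 1\le i\le L.\tag{7}$$

Put $y=u_0+2^L-1/2+\theta$; then $y\in[0,N]$.

For $s\in\{0,1\}^L$ and $|u_L|\le1/2$, the equations

$$u_{i-1}=(-1)^{s_i}(u_i+r_i),\qquad i=L,\dots,1,\tag{8}$$

give values satisfying all constraints with $i\le L$. Indeed, $s_i=0$ gives $\alpha_i=0$, $\beta_i\ge1$, and $s_i=1$ gives $\beta_i=0$, $\alpha_i\ge1$. Moreover,

$$u_0=\pm u_L+\sum_{i=1}^L(-1)^{s_1+\dots+s_i}r_i.$$

As $u_L$ varies, $y$ therefore runs through a cell, whose index we denote by $z_\theta(s)$. The map $z_\theta$ is a bijection from $\{0,1\}^L$ onto the indices of parity $\theta$.

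*Step 2. The circuit.* Take a circuit of NAND gates computing the binary digits of $W(z_\theta(s))$ from $s$. For each gate with inputs $o',o''$, introduce a variable $o$ with

$$\max(0,o'+o''-1)\le1-o\le\min(o',o'').$$

These constraints force the correct output on binary inputs. If both inputs are within $e$ of binary values, the output is within $2e$ of the corresponding correct value. Let $\omega=\sum_j2^jo_j$, where the $o_j$ are the output variables of the circuit. Denote the resulting polytope by $C_\theta$.

Let $S$ bound the number of gates, and let the integer $B\ge N$ bound the sum of the weights $2^j$, for both parities. Put $\rho=2^{S+8}B$, and take the least $M>L$ with $\rho r_M^2\le\tau/4$. On $C_\theta$, define

$$h=\rho\,(u_0^2-\ell(u))+\omega+y.\tag{9}$$

This has the form $\rho y^2+t$ with $t$ affine.

*Step 3. Joining the parities.* If $C_\theta=\{x_\theta:A_\theta x_\theta\le b_\theta\}$, we follow Balas (Ref. 16) and put

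$$C=\{(x_0,x_1,\lambda):0\le\lambda\le1,\ A_0x_0\le(1-\lambda)b_0,\ A_1x_1\le\lambda b_1\}.$$

This is the convex hull of a copy of $C_0$ and a copy of $C_1$. Extend $y$ and $t$ to $C$ by adding their linear parts on the two copies and weighting their constant terms by $1-\lambda$ and $\lambda$. Put $h=\rho y^2+t$. The construction takes polynomial time, and $y(C)=[0,N]$.

*Step 4. Condition (A).* Given $z$ and $\eta\in[z,z+1]$, choose $\theta,s,u_L$ such that $z=z_\theta(s)$ and (8) gives $y=\eta$. Use (6) for $i>L$, and evaluate the gates correctly. By (5) and (9), the resulting point has

$$h\ge W(z)+\eta-\rho r_M^2\ge f_z(\eta)-\tau/4.$$

*Step 5. Condition (B).* Let $w\in[-\tau,N]$. By (A), $\Phi(w)\ge-1$. The affine function $\Psi_w$ attains its maximum at a point $x$ of one of the copies $C_\theta$. At this point, put

$$\mu=\sum_{i=1}^L\min(\alpha_i,\beta_i).$$

From (5), (7), and (9), we obtain

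$$\rho\mu/2+\rho(y-w)^2\le2B+1\le3B.$$

Hence $\mu<1/32$ and $|y-w|<1/8$.

We round $x$ to a point $\hat x\in C_\theta$. Put $\hat s_i=0$ if $\alpha_i\le\beta_i$, and $\hat s_i=1$ otherwise. Keep $u_L,\dots,u_M$, recompute $u_{L-1},\dots,u_0$ from (8) with $\hat s$, and evaluate the gates correctly. For $1\le i\le L$,

$$|\hat s_i-s_i|\le\min(\alpha_i,\beta_i),\qquad|\hat u_{i-1}-u_{i-1}|\le|\hat u_i-u_i|+\min(\alpha_i,\beta_i).$$

Thus, $|\hat y-y|\le\mu$ and $|\hat\omega-\omega|\le2^SB\mu$. Rounding removes the terms with $i\le L$ from (5) and leaves the others unchanged. By (7), it lowers $\ell(u)-u_0^2$ by at least $\mu/2$. Therefore,

$$\Psi_w(\hat x)-\Psi_w(x)\ge\mu\,\big[\rho/2-2^SB-1-\rho\,(2|y-w|+\mu)\big].$$

The bracket exceeds $7\rho/32-2^SB-1>0$. Since $x$ is a maximizer, $\mu=0$ and $x=\hat x$. So $\eta=y(x)$ lies in the cell $z=z_\theta(s)$, and (5) and (9) give $h(x)\le f_z(\eta)$. □

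We now translate the tests into conditions on $V$. In the next definition, all arguments of $V$ are required to lie in $\{0,\dots,N-1\}$.

**Definition 4.2.** An index $z$ *jumps* by a real number $d$ if

$$V(z+\lfloor d\rfloor)\ge V(z)+2\quad\text{and}\quad V(z+\lceil d\rceil)\ge V(z)+2.$$

It *slides* by an integer $d$ if

$$V(z+d)\ge V(z)\quad\text{and}\quad V(z+d+1)\ge V(z)+1.$$

Sliding is the source of hardness. Steps back and forth between two cells of equal height allow a slow drift to the right, and this drift acts as a second direction of search.

**Lemma 4.2.** Let an instance represent $V$, and let $\bar x\in C$. There is an index $z$ with $|z-y(\bar x)|\le2$ and the following property: whenever $\bar x$ passes the test with step $\delta$, the index $z$ neither jumps nor slides by $\pm\delta$.

**Proof.** Apply (B) at $w=\bar y-\tau$ to obtain $z$ and $\eta$. Then $|z-\bar y|\le2$. With $\varphi=f_z(\eta)-\rho(\eta-w)^2$, we have

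$$h(\bar x)=\Psi_w(\bar x)+\rho\tau^2\le\varphi+\tau/2.\tag{10}$$

Suppose that $z$ slides by $d$. Then $\eta'=\eta+d+\tau$ lies in a cell $z'\in\{z+d,z+d+1\}$, and $f_{z'}(\eta')\ge f_z(\eta)+\tau$. Since $\eta'-(\bar y+d)=\eta-w$, condition (A) gives

$$\Phi(\bar y+d)\ge\varphi+3\tau/4.$$

Suppose that $z$ jumps by $d$. Then $\eta'=\eta+d$ lies in a cell $z'\in\{z+\lfloor d\rfloor,z+\lceil d\rceil\}$, and $f_{z'}(\eta')\ge f_z(\eta)+1$. Also,

$$\rho(\eta'-\bar y-d)^2=\rho(\eta-w-\tau)^2\le\rho(\eta-w)^2+1/8+\tau/2.$$

Since $\tau\le1/2$, condition (A) gives

$$\Phi(\bar y+d)\ge\varphi+7/8-3\tau/4>\varphi+\tau/2.$$

In either case, $\Phi(\bar y+d)>h(\bar x)$ by (10). For $d=\pm\delta$, this contradicts (3). □

**Remark 4.1.** The steps can be prescribed by scaling. Given a rational $\epsilon_1>0$ and a positive integer $D$, multiply $h$ by $\epsilon_1/(\rho D^2)$. This does not affect (3) for a given $\delta$. In the scaled instance, the test $\epsilon$ has step $D\sqrt{\epsilon/\epsilon_1}$, and the spread is $\epsilon_1N^2/D^2$.

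## 5. Lower Bounds in Rank One

We reduce from the PLS-complete problem ITER (Ref. 17; see also Ref. 18). Its input is a circuit for a map $\nu$ of $\{0,\dots,K-1\}$ into itself, with $\nu(i)\ge i$ for all $i$ and $\nu(0)>0$. One must find $i$ with $\nu(i)>i$ and $\nu(\nu(i))=\nu(i)$.

We draw $\nu$ in the plane, in the manner of the labyrinth of Ref. 18:

$$R=\{(i,j):0\le i\le j<K,\ \text{ and }\ \nu(j)>j\text{ or }\nu(i)>j\}.$$

Note that $(0,0)\in R$. A *dead end* of a subset of $\mathbb Z^2$ is an element $(i,j)$ for which neither $(i+1,j)$ nor $(i,j+1)$ belongs to the subset.

**Lemma 5.1.** If $(i,j)$ is a dead end of $R$, then $i$ solves ITER.

**Proof.** If $\nu(j)>j$, then $(i+1,j)\notin R$ forces $i=j$. Thus $i\le j<\nu(i)$ in every case. Now $(i,j+1)\notin R$ implies $\nu(i)=j+1$ and $\nu(j+1)=j+1$. □

**Theorem 5.1.** For every rational $\epsilon>0$, problem $\mathrm P(\{\epsilon\})$ in rank one is PLS-complete.

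**Proof.** Membership is Lemma 2.2. For hardness, add an initial path to $R$ by putting

$$R'=\{(i,0):0\le i<K\}\cup\{(i+K,j):(i,j)\in R\}.$$

The dead ends of $R'$ are the translates of those of $R$. To $(i,j)\in R'$, assign the *stack*

$$\{p-K,\ p,\ p+K\},\qquad p=K+i+(K+1)j.$$

Let $N$ be the least power of two with $N\ge K^2+4K$. All stacks lie in $\{0,\dots,N-1\}$. Let $V(z)$ be the largest value of $i+j$ among the elements of $R'$ whose stack contains $z$. If there is none, put $V(z)=-z$. Since $0\le i<2K$, at most six pairs $(i,j)$ have to be examined for each $z$. Hence $V$ has a circuit of polynomial size.

Apply Theorem 4.1, and scale so that the test $\epsilon$ has step $K$. We claim that every index slides by $K$ or $-K$, unless it lies in the stack of a dead end.

Suppose first that $z$ lies in no stack. Then $z\ge K$, because the stacks of the initial path cover $0,\dots,K-1$. Since $V(z')\ge-z'$ for all $z'$ and $K\ge2$, the index $z$ slides by $-K$.

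Otherwise, let $(i,j)$ attain $V(z)$, and suppose that it is not a dead end. It has a successor in $R'$ whose stack is centered at $p+1$ or at $p+K+1$. In both cases, that stack contains both of these indices. Therefore,

$$V(p),\,V(p+K)\ge V(z),\qquad V(p+1),\,V(p+K+1)\ge V(z)+1.$$

One of $p$, $p+K$ equals $z\pm K$, which proves the claim.

If $\bar x$ passes the test, Lemma 4.2 now shows that an index within distance 2 of $y(\bar x)$ lies in the stack of a dead end. Inspecting at most five indices solves ITER. □

These instances have exponentially large spread, in accordance with Theorem 3.1. With two incommensurable steps, the rows of $R$ can be wound around a circle, and bounded spread suffices.

**Theorem 5.2.** Let $\epsilon_1>\epsilon_2>0$ be rationals such that $\gamma=\sqrt{\epsilon_2/\epsilon_1}$ is irrational. Then $\mathrm P(\{\epsilon_1,\epsilon_2\})$ is PLS-complete on instances of rank one with $\Delta\le16\epsilon_1$.

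**Proof.** Only hardness remains to be shown. Write $\gamma^2=a/a'$ with positive integers $a,a'$. If $l$ is the integer nearest to $j\gamma$, where $j\ge1$, then $0\le l\le j$ and

$$|j\gamma-l|=\frac{|j^2a-l^2a'|}{a'(j\gamma+l)}\ge\frac1{2a'j}.$$

Let $D$ be the least power of two with $D\ge6a'K^2$, and put $m=\lceil\gamma D\rceil$. For $0<j<K$,

$$\mathrm{dist}(jm,D\mathbb Z)\ge D/(2a'K)-K\ge2K.$$

Hence the map

$$(k,j)\mapsto k+jm\bmod D,\qquad 0\le k<2K,\quad 0\le j<K,\tag{11}$$

is injective. Deciding whether a residue has a preimage, and finding it, is an integer program in three variables. This takes polynomial time (Ref. 19).

Define a function $F$ on the residues modulo $D$ by

$$F(2i+e+jm)=2(i+j)+e,\qquad (i,j)\in R,\quad e\in\{0,1\}.$$

Call these residues *marked*; the residue $0$ is one of them. For unmarked $z\in\{1,\dots,D-1\}$, put $F(z)=z-D<0$. Every residue $z$ that does not come from a dead end satisfies one of the conditions

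$$F(z+1)>F(z),\tag{12}$$

$$\min\{F(z+m-1),F(z+m)\}>F(z).\tag{13}$$

Indeed, (12) holds for unmarked residues, for $e=0$, and for $e=1$ with $(i+1,j)\in R$. If $e=1$ and $(i,j+1)\in R$, then $z+m-1$ and $z+m$ are the two residues of $(i,j+1)$, so (13) holds.

Now let $N=4D$ and

$$V(z)=\begin{cases}4F(z),&0\le z<3D,\\4F(z)-2,&3D\le z<4D.\end{cases}$$

Apply Theorem 4.1 and Remark 4.1. The two steps are $D$ and $\gamma D$, and the spread is $16\epsilon_1$.

An index $z\ge3D$ jumps by $-D$. An index $z<3D$ satisfying (12) slides by $D$ if $z<D$, and by $-D$ otherwise. An index $z<3D$ satisfying (13) jumps by $\gamma D$, since $\lfloor\gamma D\rfloor=m-1$ and $z+m<4D$.

So, if $\bar x$ passes both tests, the index of Lemma 4.2 comes from a dead end. Inverting (11) at the indices within distance 2 of $y(\bar x)$ recovers it. □

The next result needs no complexity assumption. Consider algorithms that know $\rho$ and $y(C)$, and otherwise learn about the instance only through an oracle. Given $w\in\mathbb R$, the oracle returns the values of $y$ and $t$ at a maximizer of $\Psi_w$.

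**Theorem 5.3.** Let $\epsilon>0$ be rational. A deterministic algorithm of this kind for $\mathrm P(\{\epsilon\})$ needs $\Omega(\sqrt\kappa)$ oracle calls in the worst case on instances of rank one with $\Delta\le\kappa\epsilon$, as $\kappa\to\infty$. This holds even if it only has to output $y(\bar x)$.

**Proof.** First, solving ITER deterministically requires at least $K-2$ evaluations of $\nu$. An adversary keeps a current node, initially $0$. It declares any other newly queried node to be fixed. When the current node is queried, the adversary maps it to the least unqueried node, which becomes current. While three nodes remain unqueried, the path can be completed by one further arc or by two. The two completions have different unique solutions.

Take $V$ and $N\le6K^2$ from the proof of Theorem 5.1; then $|f_z|\le N$. Put $\rho=256N$, and let $C$ be the convex hull, in the $(y,t)$-plane, of the points

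$$(\eta,\ f_z(\eta)-\rho\eta^2),\qquad \eta\in[z,z+1]\cap\tau\mathbb Z,\quad 0\le z<N.$$

On the segment between consecutive points of one cell, $h\ge f_z-\rho\tau^2/4$. This gives (A).

For $w\in\mathbb R$, let $w'$ be the nearest point of $[0,N]$. Then $(\eta-w)^2\ge(\eta-w')^2+(w'-w)^2$ for $\eta\in[0,N]$. Comparison with (A) at $\eta=w'$ shows that every listed point maximizing $\Psi_w$ has $\rho(\eta-w')^2\le2N+1$, and so $|\eta-w'|<1/8$. This gives (B).

It also shows that the maximizer with smallest $y$ is determined by the values of $V$ on the at most two cells within $1/8$ of $w'$. Let the oracle return this maximizer. Each call, and the final decoding in Theorem 5.1, can then be simulated with a bounded number of evaluations of $\nu$. Hence $\Omega(K)$ calls are needed. After scaling to step $K$, the spread is at most $36K^2\epsilon$. □

By comparison, a single evaluation of $\Theta$ in Section 3 uses at most $\sqrt{\Delta/\epsilon}+2$ calls and gives a vertex within $\epsilon/4$ of the global maximum. Up to a constant factor, passing one test is thus at least as expensive as approximating the global maximum to that tolerance.

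For an interval of tolerances, the same construction gives NP-hardness.

**Theorem 5.4.** If $E\supset[\epsilon_2,\epsilon_1]$ with rationals $\epsilon_1>\epsilon_2>0$, then $\mathrm P(E)$ is NP-hard on instances of rank one with $\Delta\le4\epsilon_1$.

**Proof.** Number the assignments of a Boolean formula by $0,\dots,K-1$. Let $D$ be the least power of two with $(1-\sqrt{\epsilon_2/\epsilon_1})D\ge K$, and let $N=2D$. Put $V(z)=2$ if $z\bmod K$ satisfies the formula, and $V(z)=0$ otherwise. After scaling, the steps include $D-K+1,\dots,D$.

If the formula is satisfiable, every index with $V(z)=0$ jumps by one of these steps, to the right if $z<D$ and to the left otherwise. By Lemma 4.2, any solution of $\mathrm P(E)$ then yields a satisfying assignment. □

## 6. Using One Test for Global Optimality

By (2), a test inspects a sphere around $\bar x$. A sphere in one more dimension projects onto a full ball. This lets one test replace the whole criterion, at the price of one more eigenvalue.

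**Theorem 6.1.** Given an instance (1) of rank $k$ and a rational $\epsilon>0$, one can construct in polynomial time an instance of rank $k+1$ and spread at most $5\epsilon$, on a polytope $C\times U$, and a point $u^*\in U$, such that:

(a) from any point passing the test $\epsilon$, a global solution of (1) can be computed in polynomial time;

(b) a vertex $\bar x$ of $C$ is a global solution of (1) iff $(\bar x,u^*)$ passes the test $\epsilon$.

**Proof.** Using a box containing $C$, scale $h$ so that $\Delta\le\epsilon$. Let $g>0$ be a short rational smaller than every positive difference between values of $h$ at vertices. Take $U$ as in Lemma 4.1, with $r_0=1$ and $\epsilon r_M^2\le g$, and put

$$H(x,u)=h(x)+\epsilon\,(u_0^2-\ell(u)),\qquad u^*=(r_0,\dots,r_M).$$

The rank is $k+1$, and the spread is at most $\epsilon+4\epsilon$. By (5), $H(x,u)\le h(x)$, with equality at $u=u^*$.

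Let $(\bar x,\bar u)$ pass the test, and let $x^*$ solve (1). Since $0\le q(x^*-\bar x)\le\epsilon$, there is $u_0\in[-1,1]$ with

$$q(x^*-\bar x)+\epsilon(u_0-\bar u_0)^2=\epsilon.$$

Extend $u_0$ to $u\in U$ by Lemma 4.1. For the new instance, the right-hand side of (2) vanishes at $(x^*,u)$. Hence,

$$h(x^*)-g\le H(x^*,u)\le H(\bar x,\bar u)\le h(\bar x).$$

By the choice of $g$, every vertex $v$ with $h(v)\ge h(\bar x)$ is globally optimal. By convexity, maximizing $\nabla h(\bar x)^Tx$ over $C$ produces such a vertex. This proves (a) and the sufficiency in (b).

Conversely, if $\bar x$ solves (1), then $(\bar x,u^*)$ maximizes $H$ and passes every test. □

The results for finite sets of tolerances can now be stated together.

**Theorem 6.2.** Let $E$ be a fixed finite set of nonnegative rationals with $\epsilon^*=\max E>0$.

(a) In rank one, $\mathrm P(E)$ is PLS-complete.

(b) If $E$ is commensurable, then $\mathrm P(E)$ in rank one is solvable in time $1+\sqrt\Delta$ times a polynomial in the input length.

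(c) If $E$ is not commensurable, then $\mathrm P(E)$ in rank one remains PLS-complete for $\Delta\le16\epsilon^*$.

(d) In rank two, $\mathrm P(E)$ is NP-hard, even for $\Delta\le5\epsilon^*$.

**Proof.** Parts (a) and (c) follow from Lemma 2.2 and Theorems 5.1–5.2, and part (b) from Theorem 3.1. For (d), apply Theorem 6.1(a) to instances of rank one, whose global solution is NP-hard by Ref. 1 or by Theorem 5.4. □

For example, on instances of rank one with $\Delta\le32$, problem $\mathrm P(\{1,4\})$ is polynomial, while $\mathrm P(\{1,2\})$ is PLS-complete. A method that samples the criterion on such instances should therefore use tolerances whose square roots lie on a common grid, such as $\epsilon,4\epsilon,9\epsilon,\dots$, and not the doubling sequence $\epsilon,2\epsilon,4\epsilon,\dots$.
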